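\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{The Logarithmic Variance Peak of High Dimensional\\ Two-Way Fixed Effect Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the variance of the ridge estimator of two-way fixed effects on a sparse degree-corrected block network when the penalty $\lambda$ is small or zero. Suppose that there are about $m$ nodes and that the number of matches is at relative distance $\eps$ from the percolation threshold. With unit noise and bounded degree corrections, the expected variance per node is
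$\kappa\ln(1/\max\{|\eps|,\lambda^{1/3},m^{-1/3}\})+O(1)$
for an explicit $\kappa$, uniformly on both sides of the threshold. The limiting ridgeless curve also has a jump, whose ratio to $\kappa$ is universal. With Pareto firm sizes, the peak is doubly logarithmic at tail index 3 and disappears for heavier tails.
\end{abstract}

\section{Introduction}

Consider the regression
\[
y_{ijs}=\mu_i+\phi_j+u_{ijs},\qquad i\le n,\quad j\le p,\quad s\le d_{ij},
\]
where $y_{ijs}$ is a wage paid to worker $i$ by firm $j$ (Abowd, Kramarz and Margolis, 1999). Each of the $N=\sum d_{ij}$ observations is a link in a sparse bipartite network.

Our object of interest is the variance of the estimated effects as matches accumulate. He and Robin (2026) show that, in a degree-corrected block model, the bias and variance of ridge can be computed from the expected network if the penalties grow faster than $\ln(n+p)$. They contrast their setting with that of dense random designs (Dobriban and Wager, 2018). For dense designs, a well-known phenomenon appears when the penalty vanishes. The variance has a pole where the number of observations equals the number of parameters, which produces ``double descent'' (Belkin et al., 2019; Hastie et al., 2022). The expected network has a spectral gap and predicts nothing of the kind. Yet least squares breaks down in He and Robin's sparsest simulation. Does two-way regression have a peak? If so, where is it, how high is it, and what penalty removes it?

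We find a peak at the point where a giant component appears. This happens at or before $N\approx\sqrt{np}$, hence with at most about half as many observations as parameters. Our main result, Theorem \ref{thm:uniform}, gives its shape up to an additive constant, jointly in the number of matches, the penalty and the size of the network. The peak is logarithmic. We also obtain the limiting ridgeless variance at every other density, identify a universal jump at the threshold, and show that heavy-tailed firm sizes remove the peak.

The link between fixed effects and the graph Laplacian is developed by Jochmans and Weidner (2019). Cheng, Ho and Schorfheide (2025) study shrinkage on connected graphs with finitely many small eigenvalues. Here the number of small eigenvalues grows with the network.

The closest results concern Erd\H{o}s--R\'enyi graphs. In a study of polymer viscosity, Broderix et al.\ (1999) computed the limiting trace of the Laplacian pseudoinverse below the threshold and found its logarithmic divergence. The homogeneous subcritical case of our formula is theirs. Above the threshold, Grimmett and Kesten (1984) expressed the limit law of the resistance between two nodes through branching processes. Koval, Peres and Trapman (2026) bound the order of the average resistance in the giant component, including the barely supercritical one, using contiguous models of that component. Boumal and Cheng (2014) treat growing degrees. To our knowledge, the uniform law, the jump and the effect of heavy tails are new, and the first two are new even for homogeneous graphs. Our proof needs no structural description of the giant component. It controls resistances by adding one node to the network.

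Section 2 relates the variance to electrical resistance, and Section 3 describes the network. Section 4 studies the ridgeless limit and Section 5 the ridge estimator on finite networks. Section 6 works out an example. All proofs are collected in the Appendix.

\section{The regression model}

\subsection{Ridge and its ridgeless limit}

Write $Y=X\beta+U$, where $X$ holds the worker and firm dummies and $\beta=(\mu^\top,\phi^\top)^\top$. Given $(X,\beta)$, the noise has mean zero and variance $\sigma^2I_N$. We use the whole network and the same penalty on both sides:
\[
\widehat\beta_\lambda=(X^\top X+\lambda I)^{-1}X^\top Y,\qquad \widehat\beta_0=\lim_{\lambda\downarrow0}\widehat\beta_\lambda .
\]
Thus $\widehat\beta_0$ is least squares, with the minimum-norm normalization on each connected component.

Changing the sign of the firm coordinates turns $X^\top X$ into the Laplacian $L$ of the network. The sum of the conditional variances of the estimated effects is therefore $\sigma^2\tr L(L+\lambda I)^{-2}$, read as $\sigma^2\tr L^+$ when $\lambda=0$. The bias has norm at most $\|\beta\|$. If the effects are bounded in mean square, the variance and the mean square error per node differ by $O(1)$.

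\subsection{Variance and resistance}

Give each link unit resistance, and let $R(v,z)$ be the effective resistance between two nodes. For a component $\cC$, the formula of Klein and Randi\'c (1993) reads
\begin{equation}\label{eq:KR}
\tau(\cC):=\tr L_{\cC}^+=\frac1{2|\cC|}\sum_{v,z\in\cC}R(v,z)\le|\cC|^2 .
\end{equation}
Let $f(s,s')=ss'/(s+s')$. If removing a link $e$ splits its component into parts of sizes $s$ and $s'$, call $e$ a bridge and put $f_e=f(s,s')$.

\begin{lemma}\label{lem:bridge}
If $\cC$ has $k$ links that are not bridges, then
\[
0\le\tau(\cC)-\sum_{\text{bridges of }\cC}f_e\le k|\cC| .
\]
\end{lemma}

\section{A block model for the matches}

\paragraph*{Node types}
A worker has a community $k\le K$. A firm has a community $\ell\le K$ and a degree correction $\theta\ge1$. Let $\pi$ be a probability law on these types, with positive mass on both sides and $\E\theta<\infty$. The nodes form a Poisson process with intensity $m\pi$, so $m=\E(n+p)$. Set $w=1$ for workers and $w=\theta$ for firms, and write $\av F=\int F\,d\pi$.

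\paragraph*{Network}
Fix an affinity matrix with entries $C(k,\ell)>0$. Let $\Gamma(x,y)=\theta C(k,\ell)$ when $x,y$ are a worker and a firm, in either order, and $\Gamma(x,y)=0$ otherwise. Each pair of nodes receives an independent Poisson number of links with mean $c\Gamma(x,y)/m$. The parameter $c>0$ is proportional to $\E N/m$.

This is a Poisson version of He and Robin's model. Node counts are Poisson, links are Poisson as in Karrer and Newman (2011), and the normalizing sums are replaced by their means and absorbed into $C$. We study
\[
V_m(c,\lambda)=\frac1m\tr L(L+\lambda I)^{-2}.
\]

\paragraph*{The threshold}
Define $TF(x)=\int\Gamma(x,y)F(y)\pi(dy)$ and $c_*=1/\|T\|_{L^2(\pi)}$. In the associated branching process, the children of a particle of type $x$ form a Poisson process with intensity $c\Gamma(x,y)\pi(dy)$. Let $Z_x$ be the total size of the tree started from $x$, and $\rho(x)=\Pr\{Z_x=\infty\}$. We write $Z$ when the root has law $\pi$. Survival is possible exactly when $c>c_*$ (Bollob\'as, Janson and Riordan, 2007).

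We have $c_*>0$ if and only if $\E\theta^2<\infty$. In that case $T$ has a simple top eigenvalue, with an eigenfunction $\psi$ bounded between two positive multiples of $w$. Normalize $\av{\psi^2}=1$ and put
\[
\eps=\frac c{c_*}-1,\qquad \kappa=\frac{\av\psi}{2\av{\psi^3}} .
\]
Testing $T$ on the indicators of the two sides shows that $\E N\le\sqrt{\E n\,\E p}$ at $c=c_*$.

\section{Asymptotic theory without a penalty}

\subsection{The limiting variance}

For $t>0$, let $u_t(x)=-\ln\E e^{-tZ_x}$ and $h_t(x)=\E Z_xe^{-tZ_x}$, where infinite trees contribute zero to both expectations. Conditioning on the first generation gives
\begin{equation}\label{eq:fixed}
u_t=t+cT(1-e^{-u_t}),\qquad h_t=e^{-u_t}\partial_tu_t .
\end{equation}
As $t\downarrow0$, $u_t$ decreases to $u_0=cT\rho=-\ln(1-\rho)$. Let $R_x$ be the resistance of the tree from its root to infinity, and define
\[
V_s(c)=\frac c2\int_0^\infty\av{h_t\,Th_t}\,dt,\qquad
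V_g(c)=\int\E[R_x;Z_x=\infty]\,\pi(dx).
\]

\begin{theorem}\label{thm:limit}
For every $c\ne c_*$, $V_m(c,0)\to V(c):=V_s(c)+V_g(c)$ in probability. The largest component contributes $V_g(c)$. The function $V$ is bounded outside every neighborhood of $c_*$ and tends to zero as $c\to\infty$.
\end{theorem}

\subsection{The peak and the jump}

Consider an infinite binary tree that begins with a single segment, with independent standard exponential resistances on all segments. This is the Yule tree. Let $\mathcal R$ be its resistance to infinity, and $\bar R=\E\mathcal R$. The first segment and the equally splitting flow show that $1<\bar R\le2$.

\begin{theorem}\label{thm:jump}
Let $\theta$ be bounded. There is a constant $A_*$ such that, as $\eps\to0$,
\[
V(c)=\kappa\ln\frac1{|\eps|}+A_*+4\bar R\kappa\,\mathbf 1\{\eps>0\}+o(1).
\]
Moreover, $V_g(c)/\av\rho\sim\bar R/\eps$ as $\eps\downarrow0$.
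\end{theorem}

\begin{remark}
The ratio $V_g/\av\rho$ is the variance per retained node when only the largest component is kept, as is customary. It has a pole, with a constant that does not depend on the communities, the firm sizes or $p/n$. That component holds a share of the nodes asymptotic to $4\kappa\eps$, so in the whole network it produces only the jump. The logarithm comes from the other components.
\end{remark}

\subsection{Heavy-tailed firm sizes}

We write $\asymp$ for equality up to positive constant factors.

\begin{theorem}\label{thm:tails}
As $\eps\to0$ from either side:
\begin{enumerate}
\item if $\E\theta^3<\infty$, then $V(c)\asymp\ln(1/|\eps|)$;
\item if $\Pr\{\theta>s\}\asymp s^{-3}$, then $V(c)\asymp\ln\ln(1/|\eps|)$;
\item if $\Pr\{\theta>s\}\asymp s^{-\alpha}$ with $2<\alpha<3$, then $V(c)$ stays bounded.
\end{enumerate}
\end{theorem}

\begin{remark}
If $1<\alpha\le2$, then $c_*=0$, and Theorem \ref{thm:limit} rules out a divergence at any positive $c$. He and Robin simulate $\alpha=2$. The large errors they report concern the largest component alone, which is almost a tree in their sparsest design (10,341 links on 10,308 nodes).
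\end{remark}

\section{The ridge regression near the threshold}

The preceding results let $m$ grow before $c$ approaches $c_*$. The next one allows all three parameters to vary freely.

\begin{theorem}\label{thm:uniform}
Let $\theta$ be bounded. There are $\eps_0>0$ and $B<\infty$, depending only on $\pi$ and $C$, such that for all $|\eps|\le\eps_0$, $0\le\lambda\le1$ and $m\ge1$,
\[
\left|\E V_m(c,\lambda)-\kappa\ln\frac1{\max\{|\eps|,\lambda^{1/3},m^{-1/3}\}}\right|\le B .
\]
\end{theorem}

\begin{remark}
The ridgeless peak has height $\frac\kappa3\ln m+O(1)$. A penalty $m^{-a}$, with $0<a\le1$, leaves a fraction $a$ of it. The variance at the threshold stays bounded as $m\to\infty$ if and only if the penalty stays away from zero.
\end{remark}

\section{An example}

With one community and $\theta=1$, the threshold is $\E N=\sqrt{\E n\,\E p}$, and $\kappa=\sqrt{\E n\,\E p}/m$. Suppose also that $\E n=\E p$, and scale $C$ so that $c$ is the mean degree. Then $c_*=1$ and the peak has height $\frac16\ln m+O(1)$.

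Let the effects be independent of each other and of the network, with mean zero and variance $\sigma_\beta^2$. The expected squared bias of $\widehat\beta_0$ is $\sigma_\beta^2$ times the number of components. Put $g=1-\rho$. Taking $e^{-u_t}$ as the integration variable, the limiting mean square error per node is
\[
\sigma_\beta^2\Big(g-\frac{cg^2}2\Big)-\frac{\sigma^2}{2c}\big[\ln(1-cg)+cg\big]+\sigma^2V_g(c).
\]
For $c<1$, the middle term is the formula of Broderix et al.\ (1999). If $\sigma^2<2\sigma_\beta^2$, the error initially falls as matches accumulate. It then diverges at $c=1$, where $N\approx(n+p)/2$, and finally tends to zero. It is bounded around $c=2$, where $N\approx n+p$.

\section{Conclusion}

Two-way fixed effect regression displays double descent, with a peak located by percolation. The peak is logarithmic, and either a fixed penalty or a heavy tail of firm sizes removes it. We have assumed homoscedastic noise and equal penalties. For unbounded degree corrections we have obtained the order of the limiting curve, but not the finite-network law.

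\appendix
\section{Proofs}

We use Thomson's principle and Rayleigh monotonicity (Lyons and Peres, 2016, Chapter 2). We also use the Mecke formula (Last and Penrose, 2017, Chapter 4), for both nodes and links: the expected sum over distinct points of a Poisson process is the integral, against the intensity, of the expectation with those points added.

The letters $b,B$ denote positive constants that may change. Let $q(u)=e^{-u}-1+u$. For a set $A$ of nodes with types $x_v$, put
\[
w(A)=\sum_{v\in A}w(x_v),\qquad H_A=\frac cm\sum_{v\in A}\Gamma(x_v,\cdot).
\]

To explore a component, we process nodes in breadth-first order and reveal their undiscovered neighbors. Once $A$ has been processed, the undiscovered nodes are Poisson with intensity $me^{-H_A}\pi$. The next node, of type $x$, thus discovers a Poisson process with intensity
\begin{equation}\label{eq:explore}
m(1-e^{-c\Gamma(x,y)/m})e^{-H_A(y)}\pi(dy)\le c\Gamma(x,y)\pi(dy).
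\end{equation}
Hence the exploration tree can be embedded in the branching process.

\subsection{Proof of Lemma \ref{lem:bridge}}

The resistance $R(v,z)$ is the sum of the squared currents of the unit current flow. A bridge carries current one if it separates $v$ from $z$, and zero otherwise. Any other link carries at most one. Sum over pairs in \eqref{eq:KR}.

\subsection{Proof of Theorem \ref{thm:limit}}

Constants may depend on $c$ in this proof. We use three known facts for an irreducible integrable kernel.
\begin{itemize}
\item[(G1)] The network converges locally in probability to the branching process (van der Hofstad, 2024, Theorem 3.14).
\item[(G2)] The largest component has $m\av\rho+o_p(m)$ nodes, and the second has $o_p(m)$ (Bollob\'as et al., 2007, Theorems 3.1 and 3.6).
\item[(G3)] For each $\eta>0$ there is $\eta'>0$ such that, with high probability, deleting any $\eta'm$ links leaves a component with at least $(\av\rho-\eta)m$ nodes (ibid., Theorem 3.9).
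\end{itemize}
The expected number of repeated links is $o(m)$ by dominated convergence, so they do not affect (G1).

\subsubsection*{Components of bounded size}

By (G1), all but $o_p(m)$ components of size at most $r$ are trees, and the contribution of these components converges in probability to the limit of its mean. By Lemma \ref{lem:bridge} and the Mecke formula, this limit is
\[
\frac c2\iint\Gamma(x,y)\E[f(Z_x,Z'_y);Z_x+Z'_y\le r]\,\pi(dx)\pi(dy),
\]
where the two trees are independent. It increases to $V_s$, because $f(s,s')=\int_0^\infty ss'e^{-t(s+s')}dt$. By \eqref{eq:KR}, $V_s\le\E[Z;Z<\infty]$.

If $c<c_*$, then $\E Z=\sum_kc^k\av{T^k1}\le(1-c/c_*)^{-1}$, and the larger components contribute at most $\E[Z;Z>r]$ in mean. This settles the subcritical case. From now on $c>c_*$.

\subsubsection*{Bottlenecks}

Let $\partial A$ be the set of links leaving $A$. Call a connected set $A$ a bottleneck if $w(A)\le\eta m$ and $|\partial A|\le\eta w(A)$. Fix $c'\in(c_*,c)$, with survival function $\rho'$, and put $b_0=\frac13(c-c')\inf(T\rho'/w)>0$. We claim that, for small $\eta$,
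\begin{equation}\label{eq:bottle}
\E\#\{\text{bottlenecks with $s$ nodes}\}\le me^{-b_0s}/s .
\end{equation}
We compare bottlenecks with components, in the spirit of Chen and Peres (2004).

Fix the types in $A$ and write $H=H_A$. For $0<\zeta<1$,
\[
\E\zeta^{|\partial A|}=e^{-m\av{1-e^{-(1-\zeta)H}}}\le e^{\zeta m\av H}e^{-m\av{1-e^{-H}}},
\]
and $m\av H\le Bw(A)$. Take $\zeta$ small and then $\eta$ small. Markov's inequality gives
\[
\Pr\{|\partial A|\le\eta w(A)\}\le e^{b_0w(A)}e^{-m\av{1-e^{-H}}}.
\]
Since $1-\rho'=e^{-c'T\rho'}$ and $m\av{H\rho'}=c\sum_{v\in A}T\rho'(x_v)$,
\[
\frac{e^{-m\av{1-e^{-H}}}}{e^{-m\av{(1-e^{-H})(1-\rho')}}\prod_{v\in A}(1-\rho'(x_v))}
\le e^{-3b_0w(A)+m\av{q(H)}} .
\]
Now $H\le Bw(A)w/m$, and $\av{q(aw)}=o(a)$ as $a\to0$. So $m\av{q(H)}\le b_0w(A)$ when $w(A)\le\eta m$ and $\eta$ is small. Multiply by the probability that $A$ is connected and integrate against $m^s\pi^{\otimes s}/s!$. The denominator then gives the expected number of components of size $s$ in the model with node intensity $m(1-\rho')\pi$, which is at most $m/s$. This proves \eqref{eq:bottle}.

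Since $w$ is integrable, with high probability every set with $w(A)>\eta m$ has at least $bm$ nodes. By (G2), all components but the largest are then bottlenecks. By \eqref{eq:KR} and \eqref{eq:bottle}, those with more than $r$ nodes are negligible as $r\to\infty$. So the components other than the largest contribute $V_s$.

\subsubsection*{The largest component}

Denote it by $\cC$, and let $e(A)$ count the links inside $A$. Given the types, $e(A)$ is Poisson with mean at most $Bw(A)^2/m$. If $|A|=s$ and $w(A)\le\eta m$, with $\eta$ small, then
\[
\Pr\{e(A)\ge2w(A)\}\le(Bw(A)/m)^{2w(A)}\le(Bs/m)^{2s}.
\]
The sum of $(m^s/s!)(Bs/m)^{2s}$ over $1\le s\le\eta m$ tends to zero. So with high probability $e(A)\le2w(A)$ for all such sets.

It follows that, with high probability, every connected $A\subset\cC$ with $|A|\le|\cC|/2$ is either a bottleneck or satisfies
\begin{equation}\label{eq:expand}
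|\partial A|\ge b\,(|A|+e(A)).
\end{equation}
For $w(A)\le\eta m$ we have just shown this. For heavier sets, $|A|\ge bm$, so (G2) and (G3) give $|\partial A|\ge bm$, while the network has $O(m)$ nodes and links.

Let $r(v)$ be one plus the size of the largest bottleneck containing $v$, or one if there is none. By \eqref{eq:bottle}, $\max_vr(v)\le\sqrt m$ with high probability. Let $R_r(v)$ be the largest resistance between $v$ and the complement of a connected set that contains $v$ and has fewer than $r$ nodes. This is a local statistic, and $R_r(v)\le r$. On an infinite tree it increases to the resistance to infinity.

We now use a level-set argument of the kind in Benjamini and Kozma (2005). Let $F$ be the potential of the unit current from $v$ to $z$, and let $\bar t$ be a median of $F$ on $\cC$. By the maximum principle, the nonempty sets $A_t=\{F\ge t\}$ are connected and contain $v$. Put $r'=\max(r,r(v))$, and let $t_0$ be the larger of $\bar t$ and $\max\{t:|A_t|\ge r'\}$.

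The function $G=(F-t_0)_+$ is supported on a connected set of fewer than $r'$ nodes, and $G^\top LG\le G^\top LF=G(v)$. Since $G(v)^2\le R_{r'}(v)\,G^\top LG$, we get $F(v)-t_0\le R_{r'}(v)$.

While $t_i>\bar t$, set $t_{i+1}=t_i-2/|\partial A_{t_i}|$. The currents on $\partial A_{t_i}$ are positive and sum to one, so at least half of these links lie inside $A_{t_{i+1}}$. By \eqref{eq:expand}, $|A_{t_i}|+e(A_{t_i})\ge r(1+b/2)^i$. Summing the steps gives $t_0-\bar t\le B/r$.

The same argument bounds $\bar t-F(z)$. As $R(v,z)=F(v)-F(z)$, equation \eqref{eq:KR} yields
\[
\tau(\cC)\le\sum_{v\in\cC}\big[R_r(v)+r(v)\mathbf 1\{r(v)>r\}+B/r\big].
\]
By \eqref{eq:bottle}, the middle terms have total mean at most $m\sum_{s\ge r}(s+1)e^{-b_0s}$.

Conversely, if $v$ and $z$ are at distance at least $2r$, shorting all nodes outside the two maximizing sets gives $R(v,z)\ge R_r(v)+R_r(z)$. By (G1), only $o_p(m^2)$ pairs are closer. Thus $\tau(\cC)\ge\sum_{v\in\cC}R_r(v)-o_p(m)$.

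By (G1) and (G2), $m^{-1}\sum_{v\in\cC}R_r(v)\to\E[R_r(\text{root});Z=\infty]$. Letting $r\to\infty$ gives $V_g$.

\subsubsection*{Bounds for $V$}

Letting $m\to\infty$ in \eqref{eq:bottle} gives $\Pr\{Z=s\}\le e^{-b_0s}$, so $V_s\le\sum_sse^{-b_0s}$.

Given survival, the particles with infinite descent form a tree, the backbone. A backbone particle of type $x$ has $D_x$ backbone children, where $D_x$ is Poisson$(u_0(x))$ conditioned to be positive. Their types are independent with law proportional to $\Gamma(x,y)\rho(y)\pi(dy)$. Put $\gamma=\sup_x\E(1/D_x)$. The equally splitting flow has mean energy at most $\gamma^j$ in generation $j$. Hence
\begin{equation}\label{eq:backbone}
\E[R_x\mid Z_x=\infty]\le\frac\gamma{1-\gamma},\qquad 1-\gamma\ge b\min(\inf u_0,1),
\end{equation}
with an absolute constant $b$. For fixed $c'$, both $b_0$ and $\inf u_0$ increase to infinity with $c$, and $\gamma\to0$. This proves the last assertion.

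\subsection{Proof of Theorem \ref{thm:jump}}

From now on we rescale $C$ so that $c_*=1$ and $c=1+\eps$. Constants depend only on $\pi$ and $C$. Put $a_t=\av{u_t\psi}$. Projecting \eqref{eq:fixed} on $\psi$ gives
\begin{equation}\label{eq:project}
t\av\psi+\eps a_t=c\av{\psi q(u_t)} .
\end{equation}

\subsubsection*{The finite trees}

In the space of bounded functions, write $u=a\psi+\tilde u$ with $\av{\tilde u\psi}=0$. At the origin, the derivative of $u-t-cT(1-e^{-u})$ in $(t,\tilde u)$ is $(t,\tilde u)\mapsto-t+(I-T)\tilde u$. This map is invertible, because $T$ has finite rank, its eigenvalue 1 is simple, and $\av\psi>0$.

By the implicit function theorem, the small solutions of \eqref{eq:fixed} are analytic functions $t(a,\eps)$ and $u(a,\eps)$. They vanish at $a=0$, and
\[
u=a\,[\psi+O(|a|+|\eps|)],\qquad
t\av\psi=a\,[-\eps+\tfrac12\av{\psi^3}a+O(a^2+|a\eps|)].
\]
The function $u_t$ is among these solutions when $t$ and $\eps$ are small. Indeed $u_t\le t+B(ts+\Pr\{Z>s\})$ for every $s$, and $\Pr\{Z>s\}$ is continuous in $c$ and small at $c=1$ for large $s$. Consequently $a_0=0$ for $\eps\le0$, while for $\eps>0$,
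\begin{equation}\label{eq:u0}
u_0=\frac{2\eps\psi}{\av{\psi^3}}+O(\eps^2),\qquad\av\rho=4\kappa\eps+O(\eps^2).
\end{equation}

We can factor $\av\psi\,\partial_at=(a-a^*)Q(a,\eps)$, where $a^*=\eps/\av{\psi^3}+O(\eps^2)$ and $Q$ is analytic with $Q(0,0)=\av{\psi^3}$. For either sign of $\eps$,
\[
a_0-a^*=\frac{|\eps|}{\av{\psi^3}}(1+O(\eps)).
\]
Integrating $\partial_at$ from $a_0$ gives $a_t-a^*\asymp\sqrt t+|\eps|$.

Let $I(c,t)=\frac c2\int_t^\infty\av{h_{t'}Th_{t'}}dt'$, and fix a small $t_1>0$. By dominated convergence, $I(c,t_1)$ is continuous in $c$. For $t\le t_1$, a change of variable gives
\[
I(c,t)-I(c,t_1)=\int_{a_t}^{a_{t_1}}\frac{G(a,\eps)}{a-a^*}\,da,\qquad
G=\frac{c\av\psi}{2Q}\av{e^{-u}\partial_au\;T(e^{-u}\partial_au)} .
\]
Here $G$ is analytic and $G(0,0)=\kappa$. The quotient $(G(a,\eps)-G(a^*,\eps))/(a-a^*)$ is continuous, and $G(a^*,\eps)=\kappa+O(\eps)$. At $t=0$ we obtain $V_s=\kappa\ln(1/|\eps|)+A_*+o(1)$, with the same $A_*$ on both sides. We also obtain, uniformly for $t\le1$ and small $\eps$,
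\begin{equation}\label{eq:I}
I(c,t)=-\kappa\ln(\sqrt t+|\eps|)+O(1).
\end{equation}

\subsubsection*{The infinite trees}

By \eqref{eq:u0}, it remains to prove that $\eps\E[R_x\mid Z_x=\infty]\to\bar R$ uniformly in $x$. Cut the backbone into segments at its branch points. A particle of type $x$ has two children with probability $\eps\psi(x)/\av{\psi^3}+O(\eps^2)$, and more with probability $O(\eps^2)$.

Along a line of descent, types follow the Markov kernel proportional to $\Gamma(x,y)\rho(y)\pi(dy)$. Its density on the opposite side is bounded above and below, uniformly in $\eps$. Its stationary law is proportional to $\rho\,(T\rho)\,\pi$ and tends to $\psi^2\pi$. So the average of $\psi$ over $\lceil s/\eps\rceil$ steps tends in probability to $\av{\psi^3}$, uniformly in the initial type. The probability that a segment is longer than $s/\eps$ therefore tends to $e^{-s}$. By the branching property, the first $j$ generations of segments, with lengths multiplied by $\eps$, converge in law to those of the Yule tree. The rescaled lengths have uniformly exponential tails.

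Let $\Psi_j(B)$ be the resistance of these $j$ rescaled generations when each far end is grounded through a resistance $B$. Effective resistance is increasing and concave in the individual resistances. By \eqref{eq:backbone} and Jensen's inequality, for a fixed large $B$,
\[
\E\Psi_j(0)\le\eps\E[R_x\mid Z_x=\infty]\le\E\Psi_j(B).
\]
Both variables are at most $B$ plus the length of one line of descent. Their means thus converge to their values on the Yule tree.

On that tree $\Psi_j(0)\uparrow\mathcal R$. Thomson's principle gives $\Psi_j(B)\le\mathcal R+Bi_j$, where $i_j\le1$ is the largest current in generation $j$ of the unit current to infinity. If $i_j$ did not tend to zero, K\"onig's lemma would give a ray whose current is bounded below. Since the energy is finite, this ray would have finite length. That is impossible, as the Yule process does not explode. Dominated convergence completes the proof.

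\subsection{Proof of Theorem \ref{thm:tails}}

Let $0<t\le1$ and $1/2\le c\le2$. Let $P_w$ and $P_f$ be the integrals of $w(1-e^{-u_t})$ over workers and over firms. By \eqref{eq:fixed}, $u_t\asymp t+P_f$ on workers and $u_t\asymp t+wP_w$ on firms. Since $w\ge1$ and $\av{w^2}<\infty$, this gives $P_w\asymp t+P_f$ and $P_f\asymp t+P_w$. Hence $u_t\asymp a_tw$, and $a_t$ is bounded.

The same reasoning applies to $\partial_tu_t=1+cTh_t$, using $h_t=e^{-u_t}\partial_tu_t$ and $u_t\le Bw$. With $a'_t=\partial_ta_t$, it gives
\[
\partial_tu_t\asymp a'_tw,\qquad\av{h_t}\asymp a'_t,\qquad\av{h_tTh_t}\asymp(a'_t)^2 .
\]
Letting $t\downarrow0$ shows that $\av\rho\asymp a_0\asymp\inf u_0$. So $V_g$ is bounded, by \eqref{eq:backbone}. The range $t\ge1$ contributes $O(1)$ to $V_s$, because $h_t\le e^{-t}$ there.

Multiply $\partial_tu_t=1+cTh_t$ by $1-e^{-u_t}$ and integrate. The symmetry of $T$ and \eqref{eq:fixed} yield an identity with only positive terms:
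\[
\av{(1-e^{-u_t}-u_te^{-u_t})\,\partial_tu_t}+t\av{h_t}=\av{1-e^{-u_t}}.
\]
Put $J(a)=\av{w^2\min(aw,1)}$ and $\tilde J(a)=a^{-1}\av{w\min(aw,1)^2}$. The identity and \eqref{eq:project} become
\begin{equation}\label{eq:J}
1/a'_t\asymp\tilde J(a_t)+t/a_t,\qquad t\av\psi/a_t+\eps\asymp J(a_t).
\end{equation}
Integration by parts shows that, for small $a$, both $J$ and $\tilde J$ have order $a$, $a\ln(1/a)$ and $a^{\alpha-2}$ in the three cases respectively.

If $\eps<0$, then $a_0=0$ and $1/a'_t\asymp|\eps|+J(a_t)$. If $\eps>0$, then $J(a_0)\asymp\eps$ and $1/a'_t\asymp J(a_t)$. Since $\int(a'_t)^2dt=\int a'_t\,da_t$, both cases give
\[
1+V(c)\asymp1+\int_{J^{-1}(|\eps|)}^1\frac{da}{J(a)} .
\]
The three conclusions follow.

\subsection{Proof of Theorem \ref{thm:uniform}}

Put $\delta=\max\{|\eps|,\lambda^{1/3},m^{-1/3}\}$, $r=\lceil1/\delta\rceil$ and $M=r^2$. We have $\E V_m\le1/(4\lambda)$, and $\E V_m\le m+1$ by \eqref{eq:KR}. We may therefore assume that $\delta$ is small. We show that the components with at most $M$ nodes contribute $\kappa\ln r+O(1)$ to $\E V_m$, and the others $O(1)$.

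\subsubsection*{Preliminary bounds}

Let $S$ be the size of the component of an added node with type drawn from $\pi$. By the Mecke formula, an expected sum over nodes is $m$ times the corresponding expectation for this node.

By \eqref{eq:J}, $u_t\asymp a_t\lesssim\sqrt t+\eps_+$ for $t\le1$, and $u_t\gtrsim\sqrt t$ for $\eps^2\le t\le1$. Taking $t=1/s$ gives
\begin{equation}\label{eq:tail}
\Pr\{S>s\}\le\sup_x\Pr\{Z_x>s\}\lesssim s^{-1/2}+\eps_+ .
\end{equation}
In particular, $\Pr\{S>M\}\lesssim1/r$, $\E(Z_x\wedge M)\lesssim r$ and $\E(S\wedge M)^2\lesssim r^3$.

During the first $2M$ steps of an exploration, the intensity \eqref{eq:explore} is at least $c^-\Gamma\pi$, where $c^-=c(1-BM/m)=1+O(\delta)$. Up to that time the exploration also dominates independent branching processes with parameter $c^-$.

Let $p_k(x)$ be the probability that the branching process reaches generation $k$. Then $p_{k+1}=1-e^{-cTp_k}$, so Jensen's inequality gives $\av{\psi p_{k+1}}\le c\av{\psi p_k}-b\av{\psi p_k}^2$. Taking reciprocals and iterating, and using $p_{k+1}\le B\av{\psi p_k}$, we get $\sup_xp_k(x)\lesssim1/k+\eps_+$.

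Following an idea of Nachmias and Peres (2008), call a generation of the exploration thin if it has between 1 and $r$ nodes. Let $\Theta$ count the thin generations. For $k\le r$, $\Pr\{\Theta>k\}\lesssim1/k$. From any thin generation, the exploration dies within $r$ more generations with conditional probability at least $(1-B/r)^r\ge b$. So $\Pr\{\Theta>jr\}\lesssim(1-b)^j/r$ for $j\ge1$. By summation and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:thin}
\E\Theta^2\lesssim r,\qquad\E[\Theta;S>M]\lesssim1 .
\end{equation}
The first $s$ nodes explored lie within distance $\Theta+s/r$ of the root.

\subsubsection*{Components with at most $M$ nodes}

First take $\lambda=0$. By the Mecke formula for links, the error terms in Lemma \ref{lem:bridge} have total mean at most
\[
\frac Bm\E\sum_{|\cC|\le M}|\cC|^3=B\E[S^2;S\le M]\lesssim r^3\lesssim m .
\]

To treat the bridges, add two nodes of types $x$ and $y$. Explore from the first for at most $M$ steps, ignoring the second. Then explore from the second for at most $M$ steps, among the undiscovered nodes. Let $S_1,S_2$ be the numbers of nodes processed. The bridges contribute
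\[
\frac c2\iint\Gamma(x,y)\E[f(S_1,S_2);\Omega]\,\pi(dx)\pi(dy),
\]
where $\Omega$ is the event that $S_1+S_2\le M$ and the second root has no other link to the first cluster. Such a link has conditional probability at most $BS_1/m$. Dropping $\Omega$ therefore changes the expectation by at most $(1/M+B/m)\E S_1S_2\lesssim1$.

The function $f$ is increasing in each argument. So $\E f(S_1,S_2)$ lies between the values of $\E f(Z_x\wedge M,Z'_y\wedge M)$ at the parameters $c^-$ and $c$. For all $s,s'$,
\[
0\le f(s\wedge M,s'\wedge M)-f(s,s')e^{-(s+s')/M}\le\frac{(s\wedge M)(s'\wedge M)}M,
\]
where the subtracted term is zero if a size is infinite. The right side has mean $O(1)$. The subtracted term, averaged and integrated against $c\Gamma/2$, gives $I(c,1/M)$, and likewise at $c^-$ up to the factor $c/c^-=1+O(\delta)$. By \eqref{eq:I},
\[
\frac1m\E\sum_{|\cC|\le M}\tau(\cC)=\kappa\ln r+O(1).
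\]

We now restore the penalty. For an eigenvalue $\nu>0$, we have $0\le1/\nu-\nu/(\nu+\lambda)^2\le2\lambda/\nu^2$. The penalty thus lowers the trace on $\cC$ by at most
\[
2\lambda\tau(\cC)^2\le\lambda\sum_{v,z\in\cC}\operatorname{dist}(v,z)^2 .
\]
The expected number of oriented paths of length $k$ is $mc^k\av{T^k1}\le me^{\delta k}$. Choose $t=B\delta^2$, with $B$ so large that $u_t\ge2\delta$ at the parameter $c^-$. If an added path lies in a component with at most $M$ nodes, then $k+1$ independent trees with parameter $c^-$ have total size at most $M$. This has probability at most $e^{tM}e^{-2\delta k}$. The total loss in $\E V_m$ is therefore at most $B\lambda\sum_kk^2e^{-\delta k}\lesssim\lambda/\delta^3\le1$.

\subsubsection*{Larger components when $\delta\ne\eps$}

Suppose that $\delta=\lambda^{1/3}$ and $S>M$. Let $v$ be the root. For any vector $F$, average the inequality
$F(v)^2\le2\operatorname{dist}(v,z)F^\top LF+2F(z)^2$
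over the first $M$ nodes $z$. This gives
\[
[L(L+\lambda I)^{-2}]_{vv}\le[(L+\lambda I)^{-1}]_{vv}\le2(\Theta+r)+\frac2{\lambda M}\lesssim\Theta+r .
\]
By \eqref{eq:tail} and \eqref{eq:thin}, the mean contribution is $O(1)$.

In the other cases we use \eqref{eq:KR} and bound resistance by distance. The mean contribution is at most
\begin{equation}\label{eq:crude}
\E[\Theta+S/r;S>M],
\end{equation}
which is $O(1)$ whenever $\E S\lesssim r$. If $\delta=-\eps$, then $\E S\le\E Z\le1/|\eps|$. If $\delta=m^{-1/3}$, we use that $\E S$ increases with $c$, and apply \eqref{eq:ES} below at $\eps=m^{-1/3}$.

It remains to treat $\delta=\eps$. In the rest of the proof, $r=\lceil1/\eps\rceil$ and $\eps^3m\ge1$.

\subsubsection*{Regular and irregular components}

For a component $\cC$, write $H=H_\cC$ and $\Delta=H-cT(1-e^{-H})$. Fix a small $\eta>0$, to be chosen below, and take $\eps_0$ small compared with $\eta$. Call $\cC$ regular if $\|\Delta\|_\infty\le\eta\eps\|H\|_\infty$.

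Put $a=\av{H\psi}\asymp\|H\|_\infty\asymp|\cC|/m$. For a regular component, projection on $\psi$ gives $c\av{\psi q(H)}=\eps a(1+O(\eta))$. The left side is at least $b\min(a,a^2)$, so $a\lesssim\eps$. Then $(I-T)H=O(\eps a)$, and hence $H=a\psi+O(\eps a)$. Substituting this in the projection gives $a=2\eps/\av{\psi^3}+O(\eta\eps)$. By \eqref{eq:u0},
\begin{equation}\label{eq:regular}
H=u_0+O(\eta\eps),
\end{equation}
with a constant independent of $\eta$. In particular, the number of nodes of a regular component on each side has order $\eps m$.

Let $A_j$ be the first $j$ nodes processed. For a bounded function $F$, the sum of $F$ over the nodes discovered in these steps, minus $m\av{F(1-e^{-H_{A_j}})}$, is a martingale by \eqref{eq:explore}. Its increments are compensated Poisson sums with bounded intensity. Let $s\ge M$. By the Burkholder--Rosenthal inequality and \eqref{eq:tail}, its sixth moment at time $S\wedge2s$ is at most $B\E(S\wedge2s)^3\lesssim\eps s^3$.

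For $F=c\Gamma(x,\cdot)$, the value of the martingale at time $S$ is $m\Delta(x)+O(1)$, the error coming from the root. Up to bounded scalar factors there are at most $2K$ such functions. For an irregular component with $s<S\le2s$, one of these martingales must therefore end above $b\eta\eps s$ in absolute value. Markov's inequality gives
\[
\Pr\{s<S\le2s,\ \text{irregular}\}\le B_\eta\,\eps(\eps^2s)^{-3}.
\]
Summing over dyadic $s$, and using \eqref{eq:tail} below $M$, we obtain
\begin{equation}\label{eq:irregular}
\E[S;\text{irregular}]\le B_\eta r,\qquad\E[S^2;\text{irregular}]\le B_\eta r^3 .
\end{equation}
Regular components have $O(\eps m)$ nodes, so
\begin{equation}\label{eq:ES}
\E S\le B_\eta r+B\eps m\Pr\{S>M\}\le B_\eta\eps^2m .
\end{equation}
By \eqref{eq:irregular}, the bound \eqref{eq:crude} restricted to irregular components is $O(1)$. Only the regular components remain.

\subsubsection*{Adding one node}

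Use the weights $\omega=u_0/\eps\asymp1$, and set
\[
\Phi(\cC)=\sum_{v,z\in\cC}\omega(x_v)\omega(x_z)R(v,z)\asymp|\cC|\,\tau(\cC).
\]
Let $\Phi^\circ(\cC)$ be the part of this sum in which $v$ and $z$ are on the same side. We will prove that $\E\sum_\cC\Phi(\cC)\lesssim\eps m^2$. Since regular components have size of order $\eps m$, their total trace then has mean $O(m)$, as required.

Add a node of type $x$. It has $D\sim\text{Poisson}(H(x))$ links to $\cC$. Their endpoints $z_1,\dots,z_D$ are independent, with law proportional to $\Gamma(x,\cdot)$ on $\cC$. By the Mecke formula, $\E\sum\Phi=\E\sum\Phi'$, where
\[
\Phi'(\cC)=m\int\omega(x)\sum_{z\in\cC}\omega(x_z)\,\E[R(x,z);D\ge1\mid\text{network}]\,\pi(dx).
\]

Let $\xi_z$ be column $z$ of $(L_\cC^+)^{1/2}$, so that $R(v,z)=\|\xi_v-\xi_z\|^2$ in $\cC$. Send current $1/D$ through each new link, and then on to $z$ by the electrical flow in $\cC$. Thomson's principle gives $R(x,z)\le1+\|\xi_z-D^{-1}\sum_i\xi_{z_i}\|^2$. Average over the independent endpoints. With $z',z''$ two independent draws from their law,
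\begin{equation}\label{eq:cavity}
\E[R(x,z)\mid D]\le1+\E R(z,z')-\tfrac12\Big(1-\frac1D\Big)\E R(z',z''),
\end{equation}
where the resistances on the right are computed in $\cC$. We insert the three terms in $\Phi'$.

The first term contributes at most $B|\cC|^2$.

The second contributes $\sum_{v,z}\tilde\omega(x_v)\omega(x_z)R(v,z)$, where
\[
\tilde\omega=cT\Big(\omega\,\frac{1-e^{-H}}H\Big),
\]
and the ratio is read as one where $H=0$. For every component, $\tilde\omega\le cT\omega\le(1+B\eps)\omega$. If $H$ were equal to $u_0$, we would have $\tilde\omega=cT\rho/\eps=\omega$. By \eqref{eq:regular}, a regular component therefore satisfies $\tilde\omega\le(1+B\eta\eps)\omega$.

The third term is nonpositive. For a regular component, $\Pr\{D\ge2\}\asymp\eps^2$, and the endpoint law is comparable to the uniform law on the side opposite to $x$. This term then contributes at most $-bm\eps^2\Phi^\circ/|\cC|$, which is at most $-b\eps\Phi^\circ$.

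All these sums have finite means, because the number of nodes is Poisson. Subtracting $\E\sum\Phi$ from $\E\sum\Phi'$ and dividing by $\eps$ gives
\begin{equation}\label{eq:self}
\E\sum_{\rm regular}\Phi^\circ\le B\eta\E\sum\Phi+B\E\sum_{\rm irregular}\Phi+\frac B\eps\E\sum|\cC|^2 .
\end{equation}

Now apply the Mecke formula to pairs on opposite sides only. Then $z$ and $z'$ in \eqref{eq:cavity} are on the same side, so
\[
\E\sum(\Phi-\Phi^\circ)\le B\E\sum(\Phi^\circ+|\cC|^2).
\]
Hence \eqref{eq:self} also holds with $\E\sum\Phi$ on the left, for a larger $B$ that is still independent of $\eta$. We now fix $\eta$ small enough that $B\eta\le1/2$, and absorb the first term on the right.

Bounding resistance by distance, \eqref{eq:thin} and \eqref{eq:irregular} give
\[
\E\sum_{\rm irregular}\Phi\lesssim m\E[S(\Theta+S/r);\text{irregular}]
\lesssim m\big(r\E\Theta^2+r^{-1}\E[S^2;\text{irregular}]\big)\lesssim mr^2 .
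\]
By \eqref{eq:ES}, $\eps^{-1}\E\sum|\cC|^2=\eps^{-1}m\E S\lesssim\eps m^2$. Since $\eps^3m\ge1$, we also have $mr^2\lesssim\eps m^2$. Thus $\E\sum\Phi\lesssim\eps m^2$, and the theorem follows. \qed

\end{document}
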